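# The Value of a Traffic Forecast for Selecting Chunked Reward Ads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the chunked reward model, an ad pays only if it collects a prescribed number of conversions before the traffic runs out. When each ad needs one conversion, the optimal policy does not depend on the amount of traffic. We determine how much a perfect traffic forecast can be worth when the goals are at most $N$. If at least $N$ users are sure to arrive, the largest factor by which it can raise the optimal expected revenue is $(1+o(1))\sqrt{N/2\pi}\,\ln N$. If the traffic is already known to within a large factor $\Lambda$, then $\ln N$ is replaced by $\ln\min\{\Lambda,N\}$. With no guaranteed traffic, the factor is $(1+o(1))N$. The upper bounds are attained by randomized policies that do not use the distribution of the traffic. The lower bounds hold for all adaptive policies that know it.

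**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Sequencing and scheduling

**General Terms:** Algorithms, Theory

**Keywords:** Chunked Rewards, Stochastic Knapsack, Unknown Horizon, Value of Information

## 1. INTRODUCTION

What is it worth to a publisher to know how many users will visit its site? Grabchak, Bhamidipati, Bhatt and Garg [6] introduced a model of Groupon style advertising in which ad $i$ converts with probability $p_i$ and pays $r_i$ once it has $n_i$ conversions. The number of users $T$ is random, and the publisher is given its distribution. They observed that, when every $n_i$ is one, a single greedy order is optimal for all $T$, so a forecast is worth nothing. With larger goals, the publisher must bet on which ads it will have time to finish. The indices of their four adaptive greedy policies all depend on $T$.

We measure the cost of this bet. A publisher who is told $T$ in advance is compared with one who knows only its distribution. Both may change ads after every user, and both act optimally. Writing $N$ for the largest goal, our contributions are the following.

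1. If $T\ge N$, so that every goal is attainable, the worst case ratio of the two revenues is $(1+o(1))\sqrt{N/2\pi}\,\ln N$. The number of ads, the rewards, the conversion rates and the range of $T$ are otherwise unrestricted. When conversions are certain, the same ratio is at most 2.

2. If $T$ is also known to within a factor $\Lambda\to\infty$, the ratio is $(1+o(1))\sqrt{N/2\pi}\,\ln\min\{\Lambda,N\}$. For every fixed $\Lambda>1$ it is $\Theta(\sqrt N)$, so even a forecast accurate to one percent leaves an unbounded gap.

3. The upper bound in item 1 is attained, for all horizons at once, by one policy. It follows a randomly drawn list of ads and redraws the list at times fixed in advance.

Informally, the time needed for $N$ conversions fluctuates by a relative amount of about $1/\sqrt N$, so one ad can be a good choice only for a range of horizons that narrow. On the other hand, wasting a fraction of the traffic much smaller than $1/N$ is harmless, so horizons that differ by much more than a factor $N$ do not compete. This leaves about $\sqrt N\ln N$ competing choices.

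Section 2 defines the ratio, and Section 3 reviews earlier work. The bounds are proved in Section 4. Section 5 discusses computation, and Section 6 lists open questions.

## 2. FORMAL SETUP

There are $k$ arms. Each pull of arm $i$ independently succeeds with probability $p_i\in(0,1]$. The arm pays $r_i>0$ at its $n_i$th success, where $1\le n_i\le N$, and pays nothing else.

Let $W_{n,p}$ be the number of trials up to the $n$th success, with $W_{n,p}=0$ for $n\le 0$. Its distribution function is $F_{n,p}$, and its mass function is
$$f_{n,p}(w)=\binom{w-1}{n-1}p^n(1-p)^{w-n}=\frac nw\,P(\mathrm{Bin}(w,p)=n).$$
For arm $i$ we write $f_i$, $F_i$ and $\mu_i=n_i/p_i$.

A policy $\pi$ chooses each pull from the past outcomes, possibly at random. Let $R(\pi,t)$ be its expected reward from the first $t$ pulls, and let $V(t)=\max_\pi R(\pi,t)$. The horizon $T$ is independent of the outcomes, so $\pi$ earns $\mathrm ER(\pi,T)$. A publisher who is told $T$ earns $\mathrm EV(T)$. For $\Lambda\in(1,\infty]$, define
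$$\rho(N,\Lambda)=\sup\ \frac{\mathrm EV(T)}{\sup_\pi \mathrm ER(\pi,T)}.$$
The outer supremum is over all instances with goals at most $N$, all integers $A\ge N$, and all distributions of $T$ on the integers of $[A,\Lambda A]$.

For example, take two arms with $n_1=n_2=2$, $(p_1,r_1)=(1,1)$ and $(p_2,r_2)=(1/2,3)$. Let $T$ be uniform on $\{2,3\}$. Then $V(2)=1$ is obtained by starting with arm 1, and $V(3)=13/8$ by starting with arm 2. Without the forecast, these two first pulls lead to $1$ and $19/16$, respectively. The ratio is therefore $21/19$.

Throughout, $\alpha_N=\sqrt{N/2\pi}$. Asymptotic notation refers to $N\to\infty$ and is uniform over instances and horizons.

## 3. RELATED WORK AND BACKGROUND

The model of [6] is a preemptive variant of the stochastic knapsack problem of Dean, Goemans and Vondrák [3]. For a known horizon, it is also a special case of the Markovian bandits for which Gupta et al. [7] and Ma [11] give constant factor approximations. Our Lemma 4 can be read as supplying dual prices for a time-indexed relaxation of their kind. In these papers, the algorithm and the benchmark have the same information about the horizon.

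The only earlier bound on our ratio that we know is implicit in the proof of Theorem 2 of [6]. It is $1+1/\min_i\mathrm EF_i(T)$. This equals 2 when all $p_i=1$ and $T\ge N$, but in general it is not bounded by any function of $N$.

Unknown capacities have been studied for deterministic sizes. No constant ratio is possible for deterministic [12] or randomized [10] policies, but the ratio is 2 if an overflowing item may be removed and packing continued [5]. Balseiro, Kroer and Kumar [1] study a horizon known to within a factor $\Lambda$ in online resource allocation. Their ratio is essentially logarithmic in $\Lambda$, whereas ours stops growing, to first order, at $\Lambda=N$.

We borrow geometrically growing phases from contract scheduling [14], and a random offset from randomized search [9]. The form of our answer, $\sqrt{N/2\pi}$ times a length, is familiar from the minimax redundancy of one-parameter families [2].

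The case $N=1$ is due to Derman, Lieberman and Ross [4], as adapted to this model in [6].

**THEOREM 1 ([4, 6]).** *If all goals equal one, completing the arms in decreasing order of $r_ip_i$ earns $V(t)$ for every $t$. Hence $\rho(1,\Lambda)=1$.*

We will use three standard facts. First, delete $d$ of $t$ trials at random. Any $n$ given successes all survive with probability at least $1-nd/t$, so
$$F_{n,p}(t-d)\ge(1-nd/t)F_{n,p}(t),\qquad f_{n,p}(t)\le (n/t)F_{n,p}(t).\tag{1}$$
Second, $P(\mathrm{Bin}(t,p)\ge\lfloor tp\rfloor)\ge 1/2$ [8], so
$$F_{n,p}(t)\ge 1/2\quad\text{for integers }t\ge n/p.\tag{2}$$
Third, for $1\le j<w$, the probability $P(\mathrm{Bin}(w,p)=j)$ increases in $p$ up to $j/w$ and then decreases. By Stirling's formula with Robbins' error bounds [13], its maximum is
$$\frac{e^{-\xi}}{\sqrt{2\pi j(1-j/w)}},\qquad 0\le\xi\le\frac1{12j}+\frac1{12(w-j)}.\tag{3}$$

## 4. POLICIES WITHOUT A FORECAST

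### 4.1 List Policies

A *list* $\gamma$ is a sequence of distinct arms. The corresponding policy pulls each arm until its goal is met and then moves to the next. It acts arbitrarily once the list is exhausted.

A *phased policy* divides time into phases in advance and follows a randomly drawn list in each phase. Successes from earlier phases only shorten the time that a list needs. Thus, if $\gamma$ is followed during pulls $d+1,\dots,t$, the expected total reward by time $t$ is at least $R(\gamma,t-d)$.

We first bound what any policy can achieve, and then show that these simple policies match the bound.

### 4.2 Every Policy May Be Far From the Informed Optimum

**THEOREM 2.** *Fix $\Lambda_0>1$. Uniformly for $\Lambda\in[\Lambda_0,\infty]$,*
$$\rho(N,\Lambda)\ge(1-o(1))\,\alpha_N\ln\min\{\Lambda,N\}.$$

PROOF. Put
$$\ell=\ln N,\quad m=N^2,\quad a=\lceil\ell\sqrt N\rceil,\quad\theta=4\ell/m,$$
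$$A=\lceil m\ell^6\rceil,\qquad B=\lfloor\min\{\Lambda A,\ mN\ell^{-6}\}\rfloor.$$
Then $\ln(B/A)=(1-o(1))\ln\min\{\Lambda,N\}$. Let $S(w)=w^{-a}e^{-\theta w}$, which is decreasing and convex for $w>0$. Let
$$P(T=t)=\big(S(t)-S(t+1)\big)/Z,\qquad A\le t\le B,$$
where $Z$ is the normalizing constant.

There is one arm for each integer $t\in[A,B]$, so $k\le N^3$. Arm $t$ has goal $N$. With $p_t'=(N-a)/t$, its other parameters are given by
$$(1-p_t)e^{-\theta}=1-p_t',\qquad r_t=1/\mathrm ES(W_{N,p_t}).$$
Since $p_t'-2\theta\le p_t\le p_t'$, for large $N$ we have
$$\ell^6/2\le mp_t\le N\ell^{-6}.\tag{4}$$

*The informed publisher.* For a constant $c_t$ and all $w\ge N$,
$$S(w)f_{N,p_t}(w)=c_t\,f_{N-a,p_t'}(w)\prod_{j=1}^a\frac{w-N+j}{w}.$$
The product is at most 1, so $r_t\ge1/c_t$. For $w\ge A$, the product is at least $1-aN/A=1-o(1)$.

Let $\eta=(N\ell)^{-1/2}$ and $n=N-a$, and suppose that $A\le w\le t\le(1+\eta)w$. The binary relative entropy satisfies $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$. Hence
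$$\frac{f_{n,n/t}(w)}{f_{n,n/w}(w)}=e^{-w\,\mathrm{KL}(n/w\,\|\,n/t)}\ge e^{-2N\eta^2}=1-o(1).$$
By (3), $f_{n,n/w}(w)=(1+o(1))\alpha_N/w$. For such $w$ and $t$, therefore,
$$r_tf_{N,p_t}(w)\ge(1-o(1))\frac{\alpha_N}{wS(w)}.$$
Now use $V(t)\ge r_t\sum_{w\le t}f_{N,p_t}(w)$, keep only these pairs, and sum over $t$ first. This gives
$$Z\,\mathrm EV(T)\ge(1-o(1))\sum_{A\le w\le B/(1+\eta)}\frac{\alpha_N}{w}\left(1-\frac{S((1+\eta)w)}{S(w)}\right).$$
The last ratio is at most $(1+\eta)^{-a}=o(1)$. Thus
$$Z\,\mathrm EV(T)\ge(1-o(1))\,\alpha_N\ln(B/A).\tag{5}$$

*The uninformed publisher.* Fix a policy and an arm with parameters $p$ and $r$. Let $\nu=mp$, and let $X$ be the number of successes of this arm during the policy's first $m$ pulls. Then $\mathrm EX/\nu$ is the expected fraction of these pulls that the arm receives. Also, $X$ is stochastically at most $\mathrm{Bin}(m,p)$.

We have $Z\,P(T\ge w)\le S(\max\{w,m\})$ for all $w$. Given $X=x$, the arm needs $W_{N-x,p}$ further pulls. Its contribution to $Z\,\mathrm ER(\pi,T)$ is thus at most $\mathrm EG(X)$, where
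$$G(x)=r\,\mathrm ES(m+W_{N-x,p}).$$
For $0\le x\le N$, write $W_{N,p}$ as an independent sum of $W_{N-x,p}$ and $W_{x,p}$. Jensen's inequality gives
$$r\,\mathrm ES(x/p+W_{N-x,p})\le1.\tag{6}$$
Taking $x=N$ in (6) and using (4), we get the crude bound
$$\max_x G(x)\le rS(m)\le \frac{S(m)}{S(N/p)}\le(N/\nu)^ae^{4\ell N/\nu}=e^{o(N)}.\tag{7}$$

If $x\le\nu$, then $S(m+w)\le e^{-\theta(m-x/p)}S(x/p+w)$. By (6) and convexity of the exponential,
$$G(x)\le e^{-4\ell(1-x/\nu)}\le x/\nu+N^{-4}.$$

Next let $\nu<x\le N/2$, and set $\delta=4\ell/\nu+4a/N$. For $w\ge N/(4p)$ we have $S(m+w)\le e^{\delta(x-\nu)}S(x/p+w)$. A Chernoff bound gives $P(W_{N-x,p}<N/(4p))\le e^{-N/12}$. So, by (6) and (7),
$$G(x)\le e^{\delta(x-\nu)}+e^{-N/12+o(N)}.$$
By (4), $\delta\sqrt\nu=O(\ell^{-2})$. The first term is therefore at most $(1+o(1))x/\nu$ when $x\le\nu+\ell\sqrt\nu$. For larger $x$, put $\zeta=\ell/(2\sqrt\nu)$, so that $4\delta\le\zeta\le1$. Then
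$$\mathrm E\big[e^{\delta(X-\nu)};\,X>\nu+\ell\sqrt\nu\big]\le e^{-(\zeta-\delta)\ell\sqrt\nu}\,\mathrm Ee^{\zeta(X-\nu)}\le e^{-3\ell^2/8+\nu\zeta^2}=e^{-\ell^2/8}.$$

Finally, $P(X>N/2)\le e^{-N/12}$, and on this event we use (7). Altogether,
$$\mathrm EG(X)\le(1+o(1))\,\mathrm EX/\nu+O(N^{-4}).$$
The fractions $\mathrm EX/\nu$ sum to at most 1 over the $k\le N^3$ arms. Hence $Z\,\mathrm ER(\pi,T)\le1+o(1)$. Comparing with (5) proves the theorem. □

### 4.3 Policies With Matching Performance Bounds

**THEOREM 3.** *Consider any instance with goals at most $N$.*

*(a) For integers $N\le A\le B$, there is a random list $\gamma$ such that, for all integers $t\in[A,B]$ and $0\le d\le A/(4N)$,*
$$\mathrm ER(\gamma,t-d)\ge\frac{(1-Nd/A)\,V(t)}{(1+o(1))\,\alpha_N\ln(B/A)+O(\sqrt N)}.$$

*(b) There is a phased policy $\pi$ such that, for all $t\ge N$,*
$$V(t)\le(1+o(1))\,\alpha_N\ln N\cdot R(\pi,t).$$

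The benchmark $V(t)$ may try many arms and abandon those that start badly, so it is not enough to compete with the best single arm. Lemmas 4 and 5 bound the benchmark by an upper envelope of mass functions. Lemma 6 covers that envelope by a mixture of arms.

For a single arm with parameters $n$ and $p$, write $q=1-p$, $v=nq$, $\mu=n/p$, $f=f_{n,p}$, and
$$\hat f(s)=\max_{w\le s}f(w),\qquad g(s)=\max_{p'\le p}f_{n,p'}(s)=f_{n,\min\{p,n/s\}}(s).$$

**LEMMA 4.** *There is a bounded function $\kappa$, with $\kappa(v)\to1$ as $v\to\infty$, for which the following holds. Under any policy, let $y(s)$ be the probability that pull number $t-s+1$ goes to a given arm. Then*
$$P(\text{the arm meets its goal by time }t)\le\kappa(v)\sum_{s=1}^t y(s)\hat f(s).$$

PROOF. If $p=1$, meeting the goal requires a pull with $s\ge n$, where $\hat f(s)=1$. So assume $p<1$. Let $b_j(w)=P(\mathrm{Bin}(w,p)=j)$, with $b_{-1}=0$. For $0\le m\le n$, let $D_m(w)=\sum_{j=m}^{n-1}b_j(w)$. Then $f(w+1)=pb_{n-1}(w)$, and
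$$D_m(w+1)-D_m(w)=p\big(b_{m-1}(w)-b_{n-1}(w)\big),\tag{8}$$
$$pD_{m-1}(s-1)+qD_m(s-1)=D_m(s)+f(s)\qquad(m\ge1).\tag{9}$$
Once the increment in (8) is negative, it stays negative. This is clear for $m=0$, and for $m\ge1$ it holds because $b_{n-1}(w)/b_{m-1}(w)$ is nondecreasing for $w\ge m-1$. In particular, each $D_m$ is unimodal.

*Choice of parameters.* We choose integers $L\in[1,n]$ and $w^*\ge0$, and a number $c\ge1$, such that

(i) $cD_{n-L}(w^*)\ge1$;

(ii) if $n-L<m\le n$ and $b_{m-2}(w)<b_{n-1}(w)$, then $b_{m-1}(w)\le c\,b_{n-1}(w)$.

With $L=1$, condition (ii) is trivial. Since $W_{n,p}$ has variance $v/p^2$, Chebyshev's inequality puts mass at least $3/4$ on at most $4\sqrt v/p+1$ integers. Hence $\max_wb_{n-1}(w)\ge3/(16\sqrt v+4)$, and (i) can be met with $c=6\sqrt v+2$.

When $v$ exceeds a large absolute constant, take instead $L=\lceil v^{2/3}\rceil\le n/2$ and $w^*=\lfloor(n-L/2)/p\rfloor$. Chebyshev's inequality gives $D_{n-L}(w^*)\ge1-v/(L/2-1)^2$. For (ii), note that
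$$\frac{b_j(w)}{b_{j-1}(w)}=1+\frac{(w+1)p-j}{jq}.$$
If $b_{m-1}(w)>b_{n-1}(w)>b_{m-2}(w)$, this ratio is below 1 for some $j\le n-1$. Then $(w+1)p<n-1$, and so $b_{m-1}(w)/b_{m-2}(w)\le1+2L/v$. Both conditions therefore hold with $c=1+O(v^{-1/3})$. We will prove the lemma with $\kappa=c^2$.

*A potential.* Define
$$U_m(s)=\min\Big\{1,\ c\max_{0\le w\le s}D_m(w)\Big\}.$$
We claim that, for $1\le m\le n$ and $s\ge1$,
$$pU_{m-1}(s-1)+qU_m(s-1)\le U_m(s)+c^2\hat f(s).\tag{10}$$
We may assume $U_m(s)<1$. By (9), the claim holds whenever
$$U_j(s-1)\le cD_j(s-1)\quad\text{for }j=m-1,\,m.\tag{11}$$

Suppose that $m\le n-L$. By (i), $cD_j(w^*)\ge1$ for both values of $j$. Since $U_m(s)<1$, we must have $s<w^*$. Unimodality gives $D_j(s-1)\ge\min\{D_j(w),D_j(w^*)\}$ for all $w\le s-1$, which proves (11).

Suppose that $m>n-L$. Let $w$ be the largest maximizer of $D_{m-1}$ on $\{0,\dots,s-1\}$.

- If $w=s-1$, then (8) gives $b_{m-2}(u)\ge b_{n-1}(u)$ for all $u\le s-2$. Since $b_j(u)$ is unimodal in $j$, also $b_{m-1}(u)\ge b_{n-1}(u)$. So $D_{m-1}$ and $D_m$ are both nondecreasing up to $s-1$, and (11) holds.

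- If $w<s-1$, then (8) gives $b_{m-2}(w)<b_{n-1}(w)$. By (ii), $pb_{m-1}(w)\le cf(w+1)\le c\hat f(s)$. Also,
$$U_{m-1}(s-1)\le cD_m(w)+cb_{m-1}(w)\le U_m(s)+cb_{m-1}(w).$$
Together with $U_m(s-1)\le U_m(s)$, this gives (10).

To finish, follow $U_m(s)$ along the run of the policy, where $m$ successes are missing and $s$ pulls remain. It starts at $U_n(t)=0$ and ends at the indicator that the goal is met. It does not increase when another arm is pulled or when $m=0$. Otherwise, by (10), its expected increase is at most $c^2\hat f(s)$. Summing over $s$ proves the lemma. □

**LEMMA 5.** *If $s\le\mu$, then $\hat f(s)\le e f(s)$. Moreover, there is a bounded function $\kappa'$, with $\kappa'(v)\to1$ as $v\to\infty$, such that for every $\varepsilon>0$,*
$$\hat f(s)\le(1+\varepsilon)\kappa'(v)\,g(s)\quad\text{whenever }s\le\mu+\varepsilon(\mu-n).$$

PROOF. The case $p=1$ is immediate. Otherwise, $f$ is unimodal with mode $w_0=\lfloor(n-1)/p\rfloor+1$, and $wf(w)$ is nondecreasing for $w\le\mu$.

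Let $s\le\mu$, so that $g(s)=f(s)$. For $n\ge2$, these facts give $\hat f(s)\le\frac n{n-1}f(s)$. For $n=1$, we have $\hat f(s)/f(s)\le q^{-q/p}\le e$. As $n\ge v$, both claims follow in this range.

Now let $\mu<s\le\mu+\varepsilon(\mu-n)$. Then $s(s-n)\le(1+\varepsilon)^2\mu(\mu-n)$, and both $n$ and $s-n$ are at least $\max\{1,v\}$. By (3),
$$g(s)\ge\frac{p\,e^{-1/(6\max\{1,v\})}}{(1+\varepsilon)\sqrt{2\pi v}}.$$
On the other hand, $\hat f(s)\le pP(\mathrm{Bin}(w_0-1,p)=n-1)\le p$. For $v\ge4$ we have $(n-1)\big(1-\frac{n-1}{w_0-1}\big)\ge v-3$, so (3) improves this to $\hat f(s)\le p/\sqrt{2\pi(v-3)}$. The second claim follows. □

**LEMMA 6.** *Take a nonempty set of arms with goals at most $M$, and integers $M\le A<B$. Let $h(s)=\max_ir_ig_i(s)$. There are weights $x_i\ge0$ such that*
$$\sum_ix_ir_iF_i(t)\ge\sum_{A<s\le t}h(s)\qquad\text{for all }t\le B,$$
*and, uniformly as $M\to\infty$,*
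$$\sum_ix_i\le(1+o(1))\,\alpha_M\ln(B/A)+O(\sqrt M).$$

PROOF. Let $I=\{A+1,\dots,B\}$. For $u\in I$, choose an arm $i(u)$ attaining $h(u)$. Let $\phi_u=r_{i(u)}f_{n,p}$, where $n=n_{i(u)}$ and $p=\min\{p_{i(u)},n/u\}<1$. For $s,u\in I$, define
$$K(s,u)=\phi_u(s)/h(s).$$
Then $0<K(s,u)\le1$ and $K(u,u)=1$. We will bound the value of the matrix game $K$ from below.

*A pairwise inequality.* For $w\ge M$, let $\psi_u(w)=\ln\big(\phi_u(w)/\binom{w-1}{M-1}\big)$. For $w>M$,
$$\psi_u(w-1)-\psi_u(w)=\ln\frac1{1-p}+\ln\frac{w-n}{w-M}.$$
This is nonincreasing in $w$, so $\psi_u$ is convex. Let $\lambda(u)$ be its value at $w=u$. As $p\le n/u$,
$$0\le\lambda(u)\le\beta(u):=\ln\frac u{u-M}.$$
Convexity gives $\psi_u(s)\ge\psi_u(u)-\lambda(u)(s-u)$. Adding the same inequality with $s$ and $u$ exchanged, we obtain
$$1\ge K(s,u)K(u,s)\ge e^{-(s-u)(\lambda(u)-\lambda(s))}.\tag{12}$$
In particular, $\lambda$ is nonincreasing.

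*A change of scale.* Let $\sigma(w)=\sqrt{w(w-M)/M}$, which is increasing. For $s\in I$, put
$$z(s)=\frac12\sum_{w=A+2}^s\left[\frac1{\sigma(w)}+\sigma(w-1)\big(\lambda(w-1)-\lambda(w)\big)\right]+M^{1/4}\ln\sigma(s).$$
Let $u<s$ and $\Delta=z(s)-z(u)$. The last term shows that $\sigma(s)/\sigma(u)\le\exp(M^{-1/4}\Delta)$. By the inequality of arithmetic and geometric means,
$$\Delta^2\ge\frac14\left[\frac{s-u}{\sigma(s)}+\sigma(u)\big(\lambda(u)-\lambda(s)\big)\right]^2\ge\frac{\sigma(u)}{\sigma(s)}(s-u)\big(\lambda(u)-\lambda(s)\big).$$
With $c=\exp(M^{-1/8})$, (12) now gives
$$\sqrt{K(s,u)K(u,s)}\ge e^{-c\Delta^2/2}\quad\text{whenever }\Delta\le M^{1/8}.\tag{13}$$

We next bound the range $Y=z(B)-z(A+1)$. We have $-\beta'=1/\sigma^2$. The logarithmic mean dominates the geometric mean, so $\sigma\beta\le\sqrt M$. Also,
$$J:=\int_A^B\frac{dw}{\sigma(w)}=2\sqrt M\ln\frac{\sqrt B+\sqrt{B-M}}{\sqrt A+\sqrt{A-M}}\le\sqrt M\ln\frac{4B}A.$$
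In the sum $\sum_{w=A+2}^B\sigma(w-1)(\lambda(w-1)-\lambda(w))$, every value of $\lambda$ except $\lambda(B)$ has a positive coefficient. Since $0\le\lambda\le\beta$, the sum is at most
$$\sum_{w=A+2}^B\sigma(w-1)\big(\beta(w-1)-\beta(w)\big)+\sigma(B)\beta(B)\le J+\sqrt M.$$
Further, $\sum_{w=A+2}^B1/\sigma(w)\le J$ and $\sigma(B)/\sigma(A+1)\le(B/A)\sqrt{M+1}$. Hence
$$Y\le(\sqrt M+M^{1/4})\ln(B/A)+O(\sqrt M).\tag{14}$$

*The value of the game.* Let $\omega(x)=e^{-cx^2}$ for $|x|\le M^{1/8}/2$, and $\omega(x)=0$ otherwise. By (13), for all $s,u\in I$,
$$\int\omega(x-z(s))\,\omega(x-z(u))\,dx\le\sqrt{\frac\pi{2c}}\cdot\frac{K(s,u)+K(u,s)}2.$$
For any probability vector $\nu$ on $I$, the Cauchy–Schwarz inequality gives
$$\sum_{s,u}\nu_s\nu_uK(s,u)\ge\sqrt{\frac{2c}\pi}\int\Big(\sum_s\nu_s\,\omega(x-z(s))\Big)^2dx\ge\sqrt{\frac{2c}\pi}\,\frac{(\int\omega)^2}{Y+M^{1/8}}=:\frac1\Gamma.\tag{15}$$
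Here $\Gamma=(1+o(1))(Y+M^{1/8})/\sqrt{2\pi}$.

So every $\nu$ admits a column $u$ with $\sum_s\nu_sK(s,u)\ge1/\Gamma$. By the minimax theorem, there is a probability vector $\chi$ with $\Gamma\sum_u\chi_u\phi_u(s)\ge h(s)$ for all $s\in I$. For each $u$, add weight $\Gamma\chi_u$ to arm $i(u)$. Since $F_{n,p}(t)$ is nondecreasing in $p$, we have $\sum_{s\le t}\phi_u(s)\le r_{i(u)}F_{i(u)}(t)$. Summing over $A<s\le t$ gives the first assertion, and (14) gives the second. □

PROOF OF THEOREM 3. (a) We construct weights $x_\gamma\ge0$ on lists, independent of $t$ and $d$, such that
$$\sum_\gamma x_\gamma R(\gamma,t-d)\ge(1-Nd/A)V(t).\tag{16}$$
Their total will be at most $(1+o(1))\alpha_N\ln(B/A)+O(\sqrt N)$. Normalizing them then gives the random list.

Let $\varepsilon=N^{-1/4}$, and define a grid by $t_0=A$ and $t_{j+1}=t_j+1+\lfloor\varepsilon(t_j-N)\rfloor$. As $t_{j+1}-N\ge\max\{1,(1+\varepsilon)(t_j-N)\}$, it has $O(N^{1/4}\ln(NB/A))$ points in $[A,B]$.

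Given $t\in[t_j,t_{j+1})$, call arm $i$ *light* if $\mu_i\le t_j$, and *heavy* otherwise. Let $z_i$ be the probability that a fixed optimal policy for horizon $t$ completes arm $i$. Then $V(t)=\sum_ir_iz_i$.

*Light arms.* The expected number of successes of arm $i$ is at least $n_iz_i$, and it equals $p_i$ times the expected number of pulls. Hence $\sum_i\mu_iz_i\le t\le2t_j$.

Order the light arms by decreasing $r_i/\mu_i$. Let $P_j$ be the longest prefix with $\sum\mu_i\le t_j/2$, and let $i_j$ be the next arm, omitted if there is none. The numbers $z_i/4$ form a fractional packing of a knapsack of size $t_j/2$, so
$$\sum_{i\text{ light}}r_iz_i\le4\Big(\sum_{i\in P_j}r_i+r_{i_j}\Big).$$
By Markov's inequality, the list $P_j$ is finished within $t-d\ge3t_j/4$ pulls with probability at least $1/3$. By (1) and (2), $F_{i_j}(t-d)\ge3/8$. Weight 12 on each of the lists $P_j$ and $(i_j)$ therefore accounts for the light arms in (16). Over the whole grid, these weights total $O(N^{1/4}\ln(NB/A))$.

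*Heavy arms.* Here we use only lists of one arm. By (1), it suffices to find weights with $\sum_ix_ir_iF_i(t)\ge\sum_{i\text{ heavy}}r_iz_i$. Partition the arms into three classes:

- $\mathcal C_1$: arms with $n_i>\sqrt N$ and $p_i\le1/2$;
- $\mathcal C_2$: arms with $n_i\le\sqrt N$;
- $\mathcal C_3$: arms with $n_i>\sqrt N$ and $p_i>1/2$.

Let $\kappa_{\mathcal C}$ and $\kappa'_{\mathcal C}$ be the largest values of the factors in Lemmas 4 and 5 over a nonempty class $\mathcal C$. They are always bounded. For $\mathcal C_1$ they are $1+o(1)$, since there $v\ge\sqrt N/2$. Each pull goes to only one arm, so Lemma 4 gives
$$\sum_{i\in\mathcal C\text{ heavy}}r_iz_i\le\kappa_{\mathcal C}\sum_{s=1}^t\ \max_{i\in\mathcal C\text{ heavy}}r_i\hat f_i(s).\tag{17}$$

Consider the terms with $s\le A$. Let $Q=\max_ir_iF_i(A)$. A heavy arm has $\mu_i>A$, so Lemma 5 gives $\hat f_i(s)\le ef_i(w)$ for $s\le w\le A$. Averaging over $w$, or taking $w=A$ and using (1), we get
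$$r_i\hat f_i(s)\le eQ\min\Big\{\frac1{A-s+1},\frac NA\Big\}.$$
These bounds sum to at most $eQ(1+\ln N)$. Weight $O(\ln N)$ on an arm attaining $Q$ accounts for them in all three classes.

Now consider the terms with $A<s\le t$. A heavy arm satisfies
$$t\le t_j+\varepsilon(t_j-N)\le\mu_i+\varepsilon(\mu_i-n_i).$$
So Lemma 5 gives $\hat f_i(s)\le(1+\varepsilon)\kappa'_{\mathcal C}\,g_i(s)$. These terms of (17) are therefore accounted for by the weights of Lemma 6 for the class $\mathcal C$, multiplied by $(1+\varepsilon)\kappa_{\mathcal C}\kappa'_{\mathcal C}$.

- For $\mathcal C_1$, take $M=N$. The weight is at most $(1+o(1))\alpha_N\ln(B/A)+O(\sqrt N)$.
- For $\mathcal C_2$, take $M=\lfloor\sqrt N\rfloor$. The weight is $O(N^{1/4}(1+\ln(B/A)))$.
- An arm of $\mathcal C_3$ has $\mu_i<2N$, so it is heavy only if $t<4N$. Take $M=N$ and replace $B$ by $\min\{B,4N\}$. The weight is $O(\sqrt N)$.

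No weight is needed when the range of $s$ is empty. Adding all the weights proves (a).

(b) Let $\tau=\sqrt{\ln N}$ and $H=Ne^{2\tau}$. Draw $U$ uniformly from $[0,1)$, and put $a_j=H^{j+U}$ for $j\ge0$. Let $d_0=0$ and $d_{j+1}=\lfloor e^\tau a_j\rfloor$. Phase $j$ consists of pulls $d_j+1,\dots,d_{j+1}$. In this phase, follow the random list of part (a) for
$$A_j=\max\{N,\lceil a_j\rceil\},\qquad B_j=d_{j+1},$$
or any list if $A_j>B_j$. We have $\ln(B_j/A_j)\le\tau$ and $Nd_j/A_j\le e^{-\tau}$.

Fix $t\ge N$. It lies in $[A_j,B_j]$ exactly when $te^{-\tau}\le a_j\le t$. As $te^{-\tau}\ge1$, this happens for some $j$ with probability $\tau/\ln H$. By part (a),
$$R(\pi,t)\ge\frac\tau{\ln N+2\tau}\cdot\frac{(1-e^{-\tau})\,V(t)}{(1+o(1))\,\alpha_N\tau+O(\sqrt N)}=\frac{(1-o(1))\,V(t)}{\alpha_N\ln N}.\qquad\square$$

We can now answer the question posed in the introduction.

**COROLLARY 7.** *If $\Lambda\to\infty$ with $N$, or if $\Lambda=\infty$, then*
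$$\rho(N,\Lambda)=(1+o(1))\sqrt{\frac N{2\pi}}\,\ln\min\{\Lambda,N\}.$$
*For fixed $1<\Lambda<\infty$, we have $\rho(N,\Lambda)=\Theta(\sqrt N)$. If $T$ may have any distribution on the positive integers, the worst case ratio lies between $N$ and $N+O(\sqrt N\ln N)$.*

PROOF. The first two lower bounds are given by Theorem 2. For the upper bounds, average Theorem 3 over $T$. Use part (a) with $d=0$ if $\Lambda\le N$, and part (b) otherwise.

For unrestricted $T$, give weight 1 to an optimal policy for each horizon $1,\dots,N-1$. Give the policy of Theorem 3(b) a weight equal to the factor in its guarantee. Normalizing yields the upper bound.

For the lower bound, we use a deterministic instance in the spirit of [10, 12]. For $n=1,\dots,N$, let arm $n$ have success probability 1, goal $n$ and reward $C^n$, where $C>1$. Let $P(T=n)=C^{-n}/Z$. Then $Z\,\mathrm EV(T)\ge N$. When $T=n$, arm $n$ can pay only if it received the first pull, and the other arms pay less than $C^n/(C-1)$ in total. Hence $Z\,\mathrm ER(\pi,T)\le1+N/(C-1)$ for every policy. Let $C\to\infty$. □

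**REMARK 8.** Theorem 2 allows the policy to know the distribution of $T$, while Theorem 3 uses at most its range. Corollary 7 therefore also gives the optimal competitive ratio of randomized policies when the horizon is chosen in advance by an adversary.

## 5. COMPUTATIONAL COMPLEXITY

The policies of Theorem 3 never compute $V(t)$. Their only nonexplicit ingredient is the vector $\chi$ of Lemma 6, which solves a matrix game. This game can be given a size independent of the length of the horizon.

Keep only every $\lceil A/M^2\rceil$th point of $I$, starting with $A+1$. If any points are dropped, then $A>M^2$, and each $\ln\phi_u$ changes by at most $2M/A$ per step on $I$. Between a point and the preceding retained point, each $\phi_u$ thus changes by a factor of at most $e^{2/M}$, and so does $h=\max_u\phi_u$. Inequality (15) applies to vectors supported on the retained points. Solving the smaller game therefore gives Lemma 6 with an extra factor $e^{4/M}$.

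All the windows used for Corollary 7 have $B/A\le N$. A phase thus requires at most three linear programs, each with $O(N^3)$ variables and constraints, and a number of binomial probabilities polynomial in $k$ and $N$. The first $t$ pulls meet $O(1+\ln t/\ln N)$ phases.

## 6. CONCLUSIONS AND FUTURE WORK

We have determined the worst case value of a traffic forecast for chunked reward ads, including its leading constant. When every goal is attainable, certain conversions give a ratio of at most 2, while random conversions raise it to $(1+o(1))\sqrt{N/2\pi}\,\ln N$. Neither the distribution of the traffic nor full adaptivity improves the leading term achieved by phased lists.

The results are asymptotic, and the instances of Theorem 2 have rewards of very different magnitudes. It would be useful to know the ratio when the rewards lie in a bounded range. Two further questions are the exact value for small goals, starting with $N=2$, and the behavior for very precise forecasts, where $\Lambda$ tends to 1 as $N$ grows.
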